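# Whole-sequence convergence of cyclic coordinate descent in two classes of nonsmooth hydrothermal problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayón, Grau, Ruiz and Suárez stated that cyclic coordinate descent for a system of $m$ hydro-plants has a subsequence converging in $C^1$ to a fixed point. We prove convergence of the whole sequence, with rates, for two classes of systems.

In the first class the thermal cost is strongly convex, and the plants are uncoupled and time-invariant, with concave characteristics made of affine and strongly concave pieces. The sequence always converges to a global minimizer, unique or not. If the initial discharge rates are Lipschitz, the $C^1$ error is $O(k^{-1})$ and the excess cost is $O(k^{-4})$. Both orders are attained.

In the second class the characteristics are strongly concave. Variable heads and hydraulic coupling are allowed, and limits and kinks may depend on time and on the plant's own volume. A run whose steps tend to zero converges unless the vector of prescribed volumes lies in a set of Hausdorff dimension at most $m-1$. This bound is attained for $m\ge4$. Under a sufficient decrease condition the rate is linear for almost every volume vector. An arbitrarily small proximal term enforces both conditions on the run.

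**Keywords** Optimal control · Hydrothermal coordination · Coordinate descent · Error bound · Rate of convergence

## 1 Introduction

This paper studies the convergence of cyclic coordinate descent for hydrothermal systems with pumped-storage plants. The unknowns are functions of time, their derivatives are constrained, and the Lagrangian has a kink wherever a plant changes its mode of operation.

Bayón, Grau, Ruiz and Suárez treated several smooth plants in [2], one pumped-storage plant in [3], and several pumped-storage plants in [1]. A variant for linear production functions appears in [4]. The main result of [1], Theorem 3, states that the iterates have a subsequence converging in $C^1$ and that every cluster point is a fixed point. It does not say whether the sequence itself converges, or how fast. That paper also reports that the method slows down when pumping is lossless, and it asks for an extension to kinks located on $\dot z=f(t,z)$.

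For convex problems, Luo and Tseng [5] obtained linear convergence from error bounds in finite dimension. Both [6] obtained linear rates for two blocks in Banach spaces under quadratic growth. Quadratic growth can fail for lossless plants, as Example 2 shows. Without it, the general estimate is $O(1/k)$ for the cost [6, 7], and the iterates of exact block minimization need not converge [8].

For nonconvex problems, convergence of the iterates is usually derived from a Łojasiewicz inequality [9, 10]; see [11] for an unconstrained control problem. That approach relies on analytic or definable data, which we do not assume.

We prove two results in the norm of [1].

* For *time-invariant* systems (Definition 1), which include lossless pumping, the algorithm of [1] converges to a global minimizer for every volume vector and every start. For Lipschitz initial rates, the error is $O(k^{-1})$ and the excess cost is $O(k^{-4})$ (Theorem 1). Neither order can be improved (Example 2).
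* For *strongly concave* systems (Definition 1), which may be nonconvex and may have kinks on $\dot z_i=f(t,z_i)$, runs with vanishing steps converge for all volume vectors outside a set of dimension at most $m-1$. Runs with sufficient decrease converge linearly for almost every volume vector (Theorem 2). The dimension bound is attained for $m\ge4$ (Example 3).

Some restriction on the system is necessary. Example 1 satisfies the hypotheses listed in [1, Sect. 2] and has no $C^1$ fixed point. We therefore use no result of [1].

The source of compactness in both theorems is a comparison of two instants of time. Each step redistributes the difference between them in a way that does not increase its $\ell^1$ norm. This is an instance of the principle of Crandall and Tartar [12], and in the strongly concave case we combine it with Doeblin's contraction argument.

The passage from an error bound to a rate follows [5, 13]. Path decompositions were used to obtain error bounds for discrete submodular problems in [14]. Genericity arguments of Sard type are classical in optimization [15] and in control; see [16]. Example 3 uses the familiar idea of a winding valley [9].

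## 2 Statement of the problem

Consider $m$ hydro-plants and an equivalent thermal plant with cost $\Psi$, which together meet a demand $P_d$ on $[0,T]$. Let $z_i(t)$ be the volume discharged by plant $i$ up to time $t$, and let $H_i(t,z,\dot z_i)$ be its power. We minimize
$$J(z)=\int_0^T\Psi\Big(P_d(t)-\sum_{i=1}^mH_i(t,z,\dot z_i)\Big)dt$$
over $\Theta=\Theta_1\times\dots\times\Theta_m$, assumed nonempty, where
$$\Theta_i=\{z_i\in C^1[0,T]:\ z_i(0)=0,\ z_i(T)=b_i,\ f_{i0}(t,z_i)\le\dot z_i\le f_{in}(t,z_i)\}.$$
As in [1], the norm is $\|z\|^*=\max\{\|z\|_\infty,\|\dot z\|_\infty\}$.

We call a function of $(t,z,v)$ *smooth* if it and its first derivatives in $(z,v)$ are Lipschitz in all variables near the compact set considered. The following assumptions hold throughout.

* **(A1)** The functions $f_{i0}<f_{i1}<\dots<f_{in}$ of $(t,z_i)$ are smooth, and $|f_{ir}|\le M$ for $z\in Z=[-MT,MT]^m$.
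* **(A2)** For $z\in Z$, $H_i(t,z,v)$ is concave in $v\in[f_{i0},f_{in}]$. On each piece $f_{i,r-1}\le v\le f_{ir}$ it coincides with a smooth function whose $v$-derivative is positive.
* **(A3)** $P_d$ is Lipschitz. On an open interval containing all values of $P_d-\sum H_i$, the function $\Psi$ is convex and $\Psi'$ is positive and Lipschitz.

The power limits of [1] give $f_{i0}$ and $f_{in}$ on solving for the rate, and its kink is $f_{i1}=0$. We require the limits of a plant to involve only its own volume, so that updating one plant keeps the others admissible. This excludes active power limits that depend on upstream volumes.

**Definition 1** The system is *time-invariant* if $\Psi$ is strongly convex and
$$H_i=\eta_i(a_i(z_i)v),\qquad f_{ir}=c_{ir}/a_i(z_i),$$
where $a_i>0$ is smooth, the $c_{ir}$ are constants, and $\eta_i$ is affine or strongly concave on each $[c_{i,r-1},c_{ir}]$.

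The system is *strongly concave* if $H_i(t,z,v)+cv^2$ is concave in $v$ for some $c>0$ and all $i,t,z$.

The demand depends on time in both classes. The first class contains the isolated variable-head plants of [1, Sect. 6] with zero natural inflow, with or without losses. The second corresponds to the condition $\partial^2H_i/\partial\dot z_i^2<0$ invoked in that section.

Below, $c$ and $C$ denote positive constants independent of time and of the iteration number.

## 3 Minimum necessary condition

**Time-invariant systems.** Replacing $z_i$ by $\int_0^{z_i}a_i$, and $b_i$ accordingly, reduces the problem to $a_i=1$. We take the powers $y_i=\eta_i(\dot z_i)$ as unknowns. They range over compact intervals $Y_i$, and distances in $\|\cdot\|^*$ are equivalent to uniform distances between powers.

The function $g_i=\eta_i^{-1}$ is convex, its slopes lie between two positive constants, and it is affine or strongly convex on each piece. A measurable $y$ with values in $Y=\prod Y_i$ is *feasible* if $\int_0^Tg_i(y_i)\,dt=b_i$ for all $i$. Put
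$$x=P_d(t)-\sum y_i,\qquad \mathcal L_\gamma(t,y)=\Psi(x)+\sum\gamma_ig_i(y_i).$$
For feasible $y,y'$ and any $\gamma\in\mathbb R^m$,
$$J(y)-J(y')=\int_0^T[\mathcal L_\gamma(t,y)-\mathcal L_\gamma(t,y')]\,dt.\tag{1}$$
Thus a feasible $y$ that minimizes $\mathcal L_\gamma(t,\cdot)$ for almost every $t$ is a global minimizer. Lemma 2 will produce one such pair. By (1), the condition is then also necessary, with the same $\gamma$.

**Strongly concave systems.** We remove the kinks by giving each piece its own control. For $u_i\in U_i=[0,1]^n$, put $d_{ir}=f_{ir}-f_{i,r-1}$ and
$$F_i=f_{i0}+\sum_rd_{ir}u_{ir},$$
$$G_i=H_i(t,z,f_{i0})+\sum_r\big[H_i(t,z,f_{i,r-1}+d_{ir}u_{ir})-H_i(t,z,f_{i,r-1})\big].$$
Both functions are smooth. As a function of $u_i$, $G_i$ is separable and strongly concave, with positive partial derivatives.

Call $u_i$ *ordered* if $u_{ir}>0$ implies $u_{i,r-1}=1$ for $r\ge2$. Each admissible rate $v$ equals $F_i$ for exactly one ordered control. By strict concavity, this control is the only maximizer of $G_i$ subject to $F_i=v$, and the maximum is $H_i(t,z,v)$.

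We associate with each $q\in\Theta$ its ordered control $u$. Gronwall's inequality gives
$$\|q-q'\|_\infty\le C\|u-u'\|_{1},\qquad \|q-q'\|^*\le C\|u-u'\|_\infty .$$

The Pontryagin function
$$h(t,z,p,u)=\Psi\Big(P_d-\sum G_i\Big)+\sum p_iF_i$$
is strongly convex in $u\in U=\prod U_i$, say with modulus $\mu$. Its minimizer $\hat u(t,z,p)$ is therefore unique and locally Lipschitz, and it is ordered. The derivatives $h_{z_i}$ and $h_{u_i}$ involve only the component $p_i$ of $p$.

**Definition 2** For $\xi\in\mathbb R^m$, the *extremal* $(z^\xi,p^\xi,u^\xi)$ is the solution of
$$\dot z=F(t,z,u),\quad \dot p=-h_z(t,z,p,u),\quad u=\hat u(t,z,p),\quad z(0)=0,\quad p(0)=\xi.\tag{2}$$
The *shooting map* is $\Sigma(\xi)=z^\xi(T)$.

The solution exists on $[0,T]$, because $z$ stays in $Z$ and the equation for $p$ has linear growth. The map $\xi\mapsto z^\xi$ is locally Lipschitz for $\|\cdot\|^*$, so $\Sigma$ is locally Lipschitz.

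**Lemma 1** Let $q,q'\in\Theta$ have controls $u,u'$, and let $p$ be Lipschitz. With the derivatives of $h$ evaluated at $(t,q,p,u)$,
$$J(q')-J(q)\ge\int_0^T[(\dot p+h_z)\cdot(q'-q)+h_u\cdot(u'-u)]\,dt+\tfrac\mu4\|u'-u\|_2^2-C\|q'-q\|_2^2,$$
where $C$ depends on $p$ only through a bound for $\|p\|_\infty$.

*Proof* Integration by parts gives
$$J(q')-J(q)=\int_0^T[h(t,q',p,u')-h(t,q,p,u)+\dot p\cdot(q'-q)]\,dt.$$
Use strong convexity in $u$ at $(q',u)$, then the Lipschitz continuity of $h_u$ and $h_z$ in $z$. Young's inequality absorbs the cross term $C|q'-q||u'-u|$. □

## 4 Definition of the descent algorithm

**Definition 3** Let $\tau\ge0$ and $q^0\in\Theta$. Put $q^{k,0}=q^{k-1}$. For $i=1,\dots,m$, obtain $q^{k,i}$ from $q^{k,i-1}$ by replacing its $i$-th component with a minimizer $q_i^k$ over $\Theta_i$ of
$$z_i\mapsto J(q_1^k,\dots,q_{i-1}^k,z_i,q_{i+1}^{k-1},\dots,q_m^{k-1})+\tfrac\tau2\|z_i-q_i^{k-1}\|_2^2 .$$
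Put $q^k=q^{k,m}$. The sequence $(q^k)$ is a *run*. An element of $\Theta$ is a *fixed point* if the constant sequence at that element is a run.

The algorithm of [1] is the case $\tau=0$. We use the same superscripts for powers and controls. We write $\delta_k=\|y^k-y^{k-1}\|_2$ for time-invariant systems and $\delta_k=\|u^k-u^{k-1}\|_2$ for strongly concave ones.

**Proposition 1** Let the system be time-invariant and $\tau=0$. Each step has a unique minimizer. There are numbers $\gamma_i^k$ in a fixed compact subset of $(0,\infty)$ such that, for all $t$,
$$y_i^k(t)\ \text{ minimizes }\ s\mapsto\gamma_i^kg_i(s)-\Psi'(x^{k,i}(t))\,s\ \text{ on } Y_i.\tag{3}$$
Moreover,
$$J(y^{k-1})-J(y^k)\ge c\delta_k^2,\tag{4}$$
$$\mathcal L_{\gamma^k}(t,y^k(t))-\mathcal L_{\gamma^k}(t,y)\le C|y^k(t)-y^{k-1}(t)|\,|y^k(t)-y|\qquad(y\in Y).\tag{5}$$

*Proof* For $\gamma_i>0$, the function $\mathcal L_\gamma$ is strongly convex in $y_i$. With the other plants fixed, its minimizer in $y_i$ is continuous in $(t,\gamma_i)$. It equals $\max Y_i$ for a fixed small $\gamma_i$ and $\min Y_i$ for a fixed large one. Some intermediate value $\gamma_i^k$ therefore gives the volume $b_i$.

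Integrating the strong convexity inequality and using (1) gives uniqueness and (4). Condition (3) is the pointwise optimality condition. To obtain (5), add the $m$ inequalities expressed by (3) to the tangent inequality for $\Psi$ at $x^k(t)$, and use $|\Psi'(x^{k,i})-\Psi'(x^k)|\le C|y^k-y^{k-1}|$. □

**Proposition 2** Let the system be strongly concave and $\tau\ge0$. Each step has a minimizer. There is a constant $C_0$ such that every minimizer has a costate $p_i^k$ with $|p_i^k(0)|\le C_0$ and
$$\dot p_i^k=-h_{z_i}-\tau(q_i^k-q_i^{k-1}),\qquad h_{u_i}\cdot(w-u_i^k)\ge0\quad(w\in U_i),\tag{6}$$
the derivatives being evaluated at $(t,q^{k,i},p^k,u^{k,i})$. In particular, $p^k$ and $\dot p^k$ are uniformly bounded.

*Proof* Consider the step as a control problem over measurable $u_i$. The dynamics is affine and the cost is convex in $u_i$, so Filippov's theorem gives a solution. For any solution, Pontryagin's principle gives a costate and a cost multiplier $\lambda\in\{0,1\}$, not both zero. See [17] for both theorems.

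By Gronwall's inequality we can choose $C_0$ with the following property. If $p_i$ solves the differential equation in (6) and $|p_i(0)|\ge C_0$, then every $h_{u_{ir}}$ has the sign of $p_i(0)$ on all of $[0,T]$. The inequality in (6) then holds exactly for the constant control $(0,\dots,0)$ or $(1,\dots,1)$, according to that sign.

If $\lambda=0$, the costate solves a homogeneous linear equation and never vanishes, so the control is again one of these two. Hence, if $\lambda=0$ or $|p_i(0)|>C_0$, the solution of the differential equation in (6) with the appropriate initial value $\pm C_0$ satisfies (6).

By (6) and strong convexity, the control is continuous and ordered. Its trajectory lies in $\Theta_i$, so the control problem and the step have the same minimizers. □

Strongly concave systems may be nonconvex in $z$. For their runs we use the conditions
$$\text{(S)}\quad\|q^k-q^{k-1}\|_\infty\to0,\qquad\qquad\text{(D)}\quad J(q^{k-1})-J(q^k)\ge c\|q^k-q^{k-1}\|_2^2 .$$

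**Proposition 3** Let the system be strongly concave.

1. (D) implies (S), and (S) implies $\delta_k\to0$. Under (D), $\delta_k^2\le C[J(q^{k-1})-J(q^k)]$.
2. (D) holds if $\tau>0$. For $\tau=0$ it holds if the data are restricted to a sufficiently short horizon.
3. (D) holds for $\tau=0$ and any horizon if all plants are isolated variable-head plants as in [1]. This means $H_i=\eta_i(a_iv)$ and $f_{ir}=c_{ir}/a_i$, with $a_i=A_i(t)-B_iz_i>0$, $B_i>0$ and $A_i\in C^1$ nondecreasing.
4. (S) holds for $\tau=0$ if the one-plant minimizers are unique and the run is relatively compact in $\|\cdot\|^*$.

*Proof* (1) Apply Lemma 1 with $q=q^{k,i}$, $q'=q^{k,i-1}$ and $p=p^k$. The integral is nonnegative by (6). Summing over $i$ gives
$$J(q^{k-1})-J(q^k)\ge\tfrac\mu4\delta_k^2-C\|q^k-q^{k-1}\|_2^2.\tag{7}$$
The assertions follow because $J(q^k)$ converges and the $q^k$ are uniformly Lipschitz.

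(2) For $\tau>0$, compare $q_i^k$ with the competitor $q_i^{k-1}$. For short horizons, use (7) and $\|q^k-q^{k-1}\|_2\le CT\delta_k$. The constants stay bounded as $T$ decreases.

(3) Drop the index $i$, and put $\varrho=a\dot z$ and $w=a^2/2$. Then $\dot w=\dot A\sqrt{2w}-B\varrho$. If the optimal $\varrho$ stays at one of its limits, comparison of solutions shows that $\Theta_i$ is a single point.

Otherwise Pontryagin's principle gives $\nu$ with $\dot\nu=-\nu\dot A/a$ such that $\varrho(t)$ minimizes the sum of the running cost and $\nu\varrho$. The sign of $\nu$ is constant. It is positive, since otherwise $\varrho$ would stay at its upper limit.

For a competitor, marked by primes, strong convexity gives $J'-J\ge c\|\varrho'-\varrho\|_2^2+\int\nu(\varrho-\varrho')$. Integration by parts gives
$$B\int_0^T\nu(\varrho-\varrho')\,dt=\int_0^T\nu\dot A\,\frac{(a-a')^2}{2a}\,dt\ge0.$$
Gronwall's inequality now yields (D).

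(4) Let $q^{k,i-1}\to q$ and $q^{k,i}\to q'$ along a subsequence. Then $J(q)=J(q')$, the two limits differ at most in component $i$, and $q_i'$ solves the corresponding one-plant problem. Uniqueness gives $q=q'$. □

## 5 Convergence of the algorithm

We shall use two elementary interpolation inequalities. If $v$ is bounded by $C$ and $|v(t)-v(t')|\le C(\epsilon+|t-t'|)$ on $[0,T]$, then
$$\|v\|_\infty\le C'(\epsilon+\|v\|_1^{1/2}),\qquad\|v\|_\infty\le C'(\epsilon+\|v\|_2^{2/3}).\tag{8}$$
To prove them, compare $v(t)$ with its mean over an interval containing $t$, of length $\min\{T,\|v\|_1^{1/2}\}$ or $\min\{T,\|v\|_2^{2/3}\}$ respectively.

**Time-invariant systems.** Until the end of the proof of Theorem 1, the system is time-invariant and $\tau=0$.

**Lemma 2** The $y^k$ are equicontinuous, and uniformly Lipschitz if $y^0$ is Lipschitz. They have a uniform cluster point $\bar y$, and there is $\gamma\in(0,\infty)^m$ such that $\bar y(t)$ minimizes $\mathcal L_\gamma(t,\cdot)$ on $Y$ for every $t$.

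*Proof* Fix $t,t'$, and put $w_0=x(t')-x(t)$ and $w_j=y_j(t')-y_j(t)$. Step $i$ changes only $w_0$ and $w_i$, and it preserves their sum.

The multiplier in (3) is the same at both instants. Since $\Psi'$ is strictly increasing, (3) gives $w_0w_i\ge0$ after the step. Thus the new value of $|w_0|+|w_i|$ is $|w_0+w_i|$. It follows that $\sum_{j=0}^m|w_j|$ never increases, which proves the first assertion.

By (4) and equicontinuity, $y^k-y^{k-1}\to0$ uniformly. Take a subsequence along which $y^k\to\bar y$ uniformly and $\gamma^k\to\gamma$, and pass to the limit in (5). □

Fix this pair $(\bar y,\gamma)$. By (1), $\bar y$ is a global minimizer, and $e_k=J(y^k)-J(\bar y)$ decreases to zero. Write $\bar x=P_d-\sum\bar y_i$ and $\pi(t)=\Psi'(\bar x(t))$. Let $I_i(t)$ be the interval of minimizers on $Y_i$ of
$$D_i(s)=\gamma_ig_i(s)-\pi(t)s.$$
It contains $\bar y_i(t)$. We have the identity
$$\mathcal L_\gamma(t,y)-\mathcal L_\gamma(t,\bar y)=[\Psi(x)-\Psi(\bar x)-\pi(x-\bar x)]+\sum_i[D_i(y_i)-\min D_i].\tag{9}$$
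Hence the set of minimizers of $\mathcal L_\gamma(t,\cdot)$ is
$$S(t)=\Big\{y\in\prod I_i(t):\ \sum y_i=\sum\bar y_i(t)\Big\}.$$

The functions $D_i$ do not grow quadratically uniformly in $t$, because $\pi(t)$ may approach the slope of an affine piece. Nevertheless, the sum (9) does.

**Lemma 3** For all $t$ and all $y\in Y$,
$$\operatorname{dist}(y,S(t))^2\le C[\mathcal L_\gamma(t,y)-\mathcal L_\gamma(t,\bar y(t))].$$

*Proof* Denote the bracket by $\epsilon^2$. By (9),
$$\Big|\sum(y_i-\bar y_i)\Big|\le C\epsilon.\tag{10}$$
Let $\Pi$ be the finite set of slopes of the affine pieces of all the functions $\gamma_ig_i$. Choose $\theta>0$ so that distinct points of $\Pi$ are more than $2\theta$ apart. At least one of the intervals $(\pi-\theta,\pi)$ and $(\pi,\pi+\theta)$ misses $\Pi$, and both do if $\pi\in\Pi$.

Suppose that $(\pi,\pi+\theta)$ misses $\Pi$, and let $s>s_0=\max I_i$ be a point of differentiability of $D_i$. If $D_i'(s)<\theta$, no affine piece overlaps $(s_0,s)$, so $D_i'(s)\ge c(s-s_0)$. If $D_i'(s)\ge\theta$, the same bound holds because $Y_i$ is bounded. By (9), $y_i\le\max I_i+C\epsilon$ for every $i$. Symmetrically, if $(\pi-\theta,\pi)$ misses $\Pi$, then $y_i\ge\min I_i-C\epsilon$ for every $i$.

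If $\pi\notin\Pi$, each $I_i$ is the single point $\bar y_i$. One family of one-sided bounds, together with (10), gives $|y-\bar y|\le C\epsilon$.

If $\pi\in\Pi$, then $y$ is within $C\epsilon$ of the box $\prod I_i$. Project $y$ onto this box. By (10), the sum of the coordinates can then be corrected inside the box by a move of size at most $C\epsilon$. □

Projection onto $S(t)$ destroys the volume constraints. We restore them by exchanging power between plants.

**Proposition 4** Let $\alpha=3/8$ if $y^0$ is Lipschitz, and $\alpha=1/4$ otherwise. For each $k$ there is a feasible $\hat y$ with $\hat y(t)\in S(t)$ for all $t$ and
$$\|y^k-\hat y\|_2\le Ce_k^\alpha .$$

*Proof* Let $\tilde y(t)$ be the projection of $y^k(t)$ onto $S(t)$. It is measurable, since $S$ has closed graph and compact convex values. By Lemma 3 and (1), $\|y^k-\tilde y\|_2\le C\sqrt{e_k}$. Consequently the defects
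$$\beta_i=\gamma_i\Big(b_i-\int_0^Tg_i(\tilde y_i)\,dt\Big)$$
satisfy $|\beta_i|\le C\sqrt{e_k}$.

For $d\in\mathbb R^m$ put $R_{ij}(d)=2d_i^-d_j^+/|d|_1$, with $R_{ij}(0)=0$. These functions are Lipschitz. If $\sum d_i=0$, then $\sum_jR_{ij}=d_i^-$ and $\sum_iR_{ij}=d_j^+$.

Set $\phi_{ij}=R_{ij}(\bar y-\tilde y)$. For measurable functions $0\le\psi_{ij}\le\phi_{ij}$, define
$$\hat y_i=\tilde y_i+\sum_j(\psi_{ji}-\psi_{ij}).$$
Each $\hat y_i$ lies between $\tilde y_i$ and $\bar y_i$, and the sum of the coordinates is unchanged. Hence $\hat y(t)\in S(t)$. Since $\gamma_ig_i$ has slope $\pi(t)$ on $I_i(t)$, the function $\hat y$ is feasible exactly when
$$\sum_j\int_0^T\pi(\psi_{ji}-\psi_{ij})\,dt=\beta_i\qquad\text{for all }i.\tag{11}$$
This holds for $\psi=\phi$, which gives $\hat y=\bar y$.

Regard $\int\pi\phi_{ij}$ as a flow on the arc $i\to j$ of a graph with $m$ vertices, and cancel directed cycles until none remains. The remaining flow $X_{ij}\le\int\pi\phi_{ij}$ has the same balances $\beta_i$. It is a sum of paths from sources to sinks, so $X_{ij}\le\sum_l|\beta_l|$.

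Choose constants $s_{ij}\ge0$ so that $\psi_{ij}=\min\{\phi_{ij},s_{ij}\}$ satisfies $\int\pi\psi_{ij}=X_{ij}$. Then (11) holds and $\|\psi_{ij}\|_1\le C\sqrt{e_k}$. As $\psi_{ij}$ is bounded, $\|\psi_{ij}\|_2\le Ce_k^{1/4}$. This proves the case $\alpha=1/4$.

Now let $y^0$ be Lipschitz, and put $\psi_{ij}^0=\min\{R_{ij}(\bar y-y^k),s_{ij}\}$. By Lemma 2 these functions are uniformly Lipschitz. Also $\|\psi_{ij}-\psi^0_{ij}\|_2\le C\sqrt{e_k}$, so $\|\psi_{ij}^0\|_1\le C\sqrt{e_k}$. By (8),
$$\|\psi_{ij}^0\|_2^2\le\|\psi_{ij}^0\|_\infty\|\psi_{ij}^0\|_1\le Ce_k^{3/4}.$$
Thus $\|\psi_{ij}\|_2\le Ce_k^{3/8}$. □

**Theorem 1** Let the system be time-invariant and $\tau=0$. For every $b$ and every $q^0\in\Theta$, the run converges in $\|\cdot\|^*$ to a global minimizer $q^*$. If $\dot q^0$ is Lipschitz, then
$$\|q^k-q^*\|^*\le\frac Ck,\qquad J(q^k)-J(q^*)\le\frac C{k^4}.$$
If, in addition, at most one plant has affine pieces, both quantities decay geometrically.

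*Proof* Integrate (5) with $y=\hat y(t)$ from Proposition 4. By (1), $e_k\le C\delta_ke_k^\alpha$. With $\sigma=1-2\alpha$, inequality (4) gives
$$e_k^{1+\sigma}\le C(e_{k-1}-e_k).$$
If some $e_k$ vanishes, the run is constant from then on. Otherwise $e_k^{-\sigma}-e_{k-1}^{-\sigma}\ge c$. This follows from the mean value theorem when $e_{k-1}\le2e_k$, and from $e_{k-1}\le e_0$ when $e_{k-1}>2e_k$. Hence $e_k\le Ck^{-1/\sigma}$.

By (4) and the Cauchy–Schwarz inequality,
$$\sum_{l<k\le2l}\delta_k\le C\sqrt{l\,e_l}\le Cl^{(1-1/\sigma)/2}.$$
Here $1/\sigma$ equals $2$ or $4$, so these bounds are summable over dyadic blocks. Thus $y^k$ converges in $L^2$. By Lemma 2 it converges uniformly, and the limit is $\bar y$.

In the Lipschitz case we have $e_k\le Ck^{-4}$ and $\|y^k-\bar y\|_2\le Ck^{-3/2}$. Then (8) gives $\|y^k-\bar y\|_\infty\le C/k$.

If at most one plant has affine pieces, then $S(t)=\{\bar y(t)\}$, and Lemma 3 gives $\|y^k-\bar y\|_2\le C\sqrt{e_k}$. The first step of the proof then applies with $\alpha=1/2$ and yields $e_k\le C(e_{k-1}-e_k)$. Together with (8), this gives geometric decay. □

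**Strongly concave systems.** For the rest of this section the system is strongly concave and the run satisfies (S). The comparison of two instants now has an error at every step. Strong concavity compensates for it by making each sweep a strict contraction.

**Lemma 4** There is $\rho\in(0,1)$ such that $|u^k(t)-u^k(t')|\le C(\rho^k+|t-t'|)$.

*Proof* Fix $t,t'$, and put $\epsilon_k=\|q^k-q^{k-1}\|_\infty$. For $j\ge1$ define
$$w_j^{k,i}=G_j(t,q^{k,i}(t),u_j^{k,i}(t'))-G_j(t,q^{k,i}(t),u_j^{k,i}(t)),$$
and let $w_0^{k,i}=-\sum_{j\ge1}w_j^{k,i}$. Any two ordered controls are comparable coordinatewise, so $|w_j|$ is equivalent to $|u_j(t')-u_j(t)|$. The thermal power $x=P_d-\sum G_j$ satisfies
$$x^{k,i}(t')-x^{k,i}(t)=w_0^{k,i}+O(|t-t'|).$$

By (6), $u_i^k$ minimizes $p_i^kF_i-\Psi'(x^{k,i})G_i$ over $U_i$, with $x^{k,i}$ regarded as a parameter. This minimizer is Lipschitz in $(t,z,p_i,x)$, and each of its coordinates is nondecreasing in $x$. Since $q^{k,i}$ and $p^k$ are uniformly Lipschitz in time,
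$$w_i^{k,i}=\kappa w_0^{k,i}+O(|t-t'|)\qquad\text{for some }\kappa\in[0,\bar\kappa],$$
where $\bar\kappa$ is a fixed constant. For $j\ne0,i$, the Lipschitz continuity of $\partial_uG_j$ gives $w_j^{k,i}=w_j^{k,i-1}+O(\epsilon_k|w^{k,i-1}|_1)$. As all these vectors have sum zero,
$$w^{k,i}=Q_iw^{k,i-1}+O(\epsilon_k|w^{k,i-1}|_1+|t-t'|).$$
Here $Q_i$ is the column-stochastic matrix that replaces $(w_0,w_i)$ by $\frac{w_0+w_i}{1+\kappa}(1,\kappa)$.

Consider a unit mass at any position. It is pooled with position $0$ at some step of the sweep. At that step and each later one, a fraction at least $(1+\bar\kappa)^{-1}$ of the pooled mass is left at position $0$. Thus every entry in row $0$ of $Q_m\cdots Q_1$ is at least $\theta=(1+\bar\kappa)^{-m}$.

Subtracting $\theta$ from that row does not change the action on vectors of sum zero. It leaves a nonnegative matrix with column sums $1-\theta$. Therefore
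$$|w^{k,m}|_1\le(1-\theta+C\epsilon_k)|w^{k-1,m}|_1+C|t-t'|.$$
By (S), the factor is eventually at most $\rho=1-\theta/2$. Iterating proves the lemma. □

**Lemma 5** Let $\xi_k=p^k(0)$, which lies in $K=[-C_0,C_0]^m$. Then
$$|\Sigma(\xi_k)-b|+\|u^k-u^{\xi_k}\|_2\le C\delta_k.\tag{12}$$
Moreover, for every $q\in\Theta$ with control $u$,
$$J(q^k)-J(q)\le C\delta_k\|u^k-u\|_2+C\|u^k-u\|_2^2.\tag{13}$$

*Proof* Put $r(t)=|u^k(t)-u^{k-1}(t)|+\delta_k$, so that $\|r\|_2\le C\delta_k$. Moving the evaluation point in (6) to $(t,q^k,p^k,u^k)$ gives
$$|\dot p^k+h_z|\le Cr,\qquad h_u\cdot(w-u^k)\ge-Cr|w-u^k|\quad(w\in U).$$
Lemma 1 now gives (13).

The second inequality and strong convexity give $|u^k-\hat u(t,q^k,p^k)|\le Cr$. Hence $(q^k,p^k)$ solves the differential equations (2) up to an error $Cr$. Gronwall's inequality bounds its uniform distance from $(z^{\xi_k},p^{\xi_k})$ by $C\delta_k$, and (12) follows. □

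Let $N$ be the image under $\Sigma$ of the set of points where $\Sigma$ is not differentiable or has a singular derivative. Let
$$N_0=\{b:\mathcal H^1(\Sigma^{-1}(b))>0\},$$
where $\mathcal H^s$ is Hausdorff measure. These sets depend only on the system, and not on $\tau$ or the run.

**Lemma 6** The set $N$ is Lebesgue null, and $N_0$ has $\sigma$-finite $\mathcal H^{m-1}$ measure. If $b\in\Sigma(K)\setminus N$, then $K\cap\Sigma^{-1}(b)$ is finite and
$$\operatorname{dist}(\xi,K\cap\Sigma^{-1}(b))\le C|\Sigma(\xi)-b|\qquad(\xi\in K).$$

*Proof* By Rademacher's theorem, the points of nondifferentiability form a null set, and its image under $\Sigma$ is null. The image of $\{\det D\Sigma=0\}$ is null by the area formula.

For every cube $K'$, Eilenberg's inequality [18, 2.10.25] gives
$$\int^*\mathcal H^1(K'\cap\Sigma^{-1}(b))\,d\mathcal H^{m-1}(b)\le C_m\operatorname{Lip}(\Sigma|_{K'})^{m-1}\mathcal H^m(K')<\infty.$$
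Thus the set where the integrand exceeds $1/l$ has finite $\mathcal H^{m-1}$ measure. Countably many such sets cover $N_0$.

If $b\notin N$, then $|\Sigma(\xi)-b|\ge c|\xi-\xi'|$ near each point $\xi'$ of the fibre. Compactness of $K$ gives the last assertions. □

**Theorem 2** Let the system be strongly concave, let $\tau\ge0$, and let $(q^k)$ be a run satisfying (S).

1. For every $b$, the run is relatively compact in $\|\cdot\|^*$. Its cluster points are extremals and fixed points.
2. If $b\notin N_0$, the whole run converges in $\|\cdot\|^*$.
3. If $b\notin N$ and (D) holds, the run converges to some $q^*$, and there is $\vartheta<1$ such that
$$\|q^k-q^*\|^*+J(q^k)-J(q^*)\le C\vartheta^k .$$

*Proof* (1) Proposition 3 gives $\delta_k\to0$. The controls $u^\xi$, $\xi\in K$, are uniformly Lipschitz in time. Lemma 4, (8) and (12) therefore give
$$\|q^k-z^{\xi_k}\|^*\to0,\qquad\|q^k-q^{k-1}\|^*\to0,\qquad\Sigma(\xi_k)\to b.$$
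So the run is relatively compact, and its cluster set $\Omega$ lies in $\{z^\xi:\xi\in K\cap\Sigma^{-1}(b)\}$. Passing to the limit in the inequalities that define each step shows that cluster points are fixed points.

(2) The steps tend to zero, so $\Omega$ is connected. Fix $q^*\in\Omega$. The interval $\{\|q-q^*\|^*:q\in\Omega\}$ contains $0$ and lies in a Lipschitz image of $K\cap\Sigma^{-1}(b)$. It therefore has length zero, and $\Omega=\{q^*\}$.

(3) The set $K\cap\Sigma^{-1}(b)$ is finite, so the run converges as in (2). By Lemma 6 and (12), $u^k$ is within $C\delta_k$ in $L^2$ of one of finitely many extremal controls. For large $k$, that control must be the limit $u^*$. Hence $\|u^k-u^*\|_2\le C\delta_k$.

By (13) and Proposition 3, for large $k$,
$$J(q^k)-J(q^*)\le C\delta_k^2\le C'[J(q^{k-1})-J(q^k)].$$
The excess cost therefore decays geometrically, and so do $\delta_k$ and $\|u^k-u^*\|_2$. Lemma 4 and (8) give geometric decay of $\|u^k-u^*\|_\infty$. □

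## 6 Examples

In all three examples $\tau=0$. We write $[s]$ for the projection of $s$ onto $[0,1]$.

**Example 1 (a restriction on the system is needed).** Let
$$T=2,\quad\Psi=\exp,\quad P_d=1,\quad H_1=e^{t-1}\dot z_1,\quad H_2=\dot z_2,\quad0\le H_i\le3.$$
Let $b$ be the volumes used by the powers $y^*(t)=(0,1)$ for $t<1$ and $y^*(t)=(t,0)$ for $t>1$. Constant rates give an element of $\Theta$.

For $t\ne1$, $y^*(t)$ is the only minimizer on $[0,3]^2$ of
$$\exp(1-y_1-y_2)+e^{1-t}y_1+y_2.$$
Hence the discontinuous function $y^*$ is the only global minimizer among measurable powers.

Identity (1) and the proof of Proposition 1 apply with $g_1(t,y)=e^{1-t}y$. By (5), any fixed point would be a global minimizer among measurable powers. Thus $\Theta$ contains no fixed point, although the hypotheses listed in [1, Sect. 2] hold. The bound in [1, Proposition 4] omits the second derivatives of the other plants from the Euler equation of plant $i$.

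**Example 2 (the orders in Theorem 1 are attained).** Let
$$T=2,\quad\Psi(x)=x^2,\quad P_d=3+t,\quad H_i=\dot z_i\in[0,1]\ \ (i=1,2),\quad b=(3/2,1/2).$$
The powers $y^*=(\min\{t,1\},(t-1)^+)$ give $x=3$, and $J(y)-J(y^*)=\int(x-3)^2dt$ for every feasible $y$. The response of either plant to the power $y$ of the other is $[t-y+\text{const}]$, with the constant fixed by the volume.

Put $\lambda(\theta)=1-\sqrt{1-4\theta^2}$ and $\theta_0=1/4$. Writing $\lambda_j=\lambda(\theta_j)$, define $\theta_{j+1}\in(0,\theta_j)$ by
$$\theta_{j+1}+\lambda_{j+1}/2=\theta_j-\lambda_j/2=:\alpha_j .$$
This is possible because $0<\alpha_j<\theta_j$. Note that $\alpha_{j+1}=\alpha_j-\lambda_{j+1}$. For $|s|\le1$, let
$$\varphi_j(s)=\max\{0,\ s/2+\alpha_j,\ s-\lambda_j\}.$$
This is $(s-\lambda_j)^+$ plus a tent of height $\theta_j$ and slopes $\pm1/2$. Its integral is $(1-\lambda_j)^2/2+2\theta_j^2=1/2$. With $s=t-1$, direct substitution gives
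$$[t-\varphi_j(s)+\lambda_{j+1}]=1-\varphi_{j+1}(-s),\qquad[t-1+\varphi_j(-s)-\lambda_{j+1}]=\varphi_{j+1}(s).$$
Hence the run starting from $y^0=(3/4,\varphi_0(s))$ has $y_2^k=\varphi_{2k}(s)$.

Since $\theta_j-\theta_{j+1}=(\lambda_j+\lambda_{j+1})/2$ and $\lambda(\theta)\sim2\theta^2$, we have $\theta_j\to0$ and $1/\theta_{j+1}-1/\theta_j\to2$. The run converges to $y^*$, and $x^k=3+\lambda_{2k}$ on $[1,2]$. Therefore
$$\|q^k-q^*\|^*\ge\alpha_{2k}\sim\frac1{4k},\qquad J(q^k)-J(q^*)\ge\lambda_{2k}^2\sim\frac1{64k^4}.$$

**Example 3 (the dimension in Theorem 2 is attained).** For each $m\ge4$ we construct a strongly concave system, with linear thermal cost, in which every run satisfies (D) and some run fails to converge for each $b$ in a set of dimension $m-1$.

*A function on the plane.* For $l\ge1$ and each $r=j2^{-l^3}\in(0,1)$ with $j$ odd, let $d_r=2^{-l^3-l}$. These lengths sum to $1/2$. Put
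$$c(\beta)=\beta+\sum_{r<\beta}d_r,\qquad I_r=[c(r),c(r)+d_r].$$
Let $\Gamma$ satisfy $\Gamma'(c(\beta))=\beta$ for all real $\beta$, and $\Gamma'=r$ on $I_r$. Then $\Gamma'$ is nondecreasing and 1-Lipschitz.

Take $a\ge0$ in $C_c^\infty(0,1/2)$ with $a(1/4)=1$. On each $I_r$ put
$$A_-(c(r)+sd_r)=d_r^2a(s),\qquad A_+(c(r)+sd_r)=d_r^2a(1-s),$$
and let $A_\pm=0$ elsewhere. These functions are nonnegative and $C^{1,1}$, and they are never both positive. Define
$$\phi_\beta(\zeta_1,\zeta_2)=\Gamma(\zeta_2)-\beta\zeta_2+A_+(\zeta_2)(\zeta_1-1)^2+A_-(\zeta_2)(\zeta_1+1)^2.$$

Let $B$ be the set of irrational $\beta\in(0,1)$ whose binary expansion has, for every $l$, a $0$ in position $l^3$ followed by $2l$ ones. The prescribed positions have density zero, so $B$ has Hausdorff dimension $1$.

Fix $\beta\in B$. Wherever $\partial_1\phi_\beta=0$ we have $\partial_2\phi_\beta=\Gamma'(\zeta_2)-\beta$. So all critical points lie on the line $\zeta_2=c(\beta)$.

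We claim that a continuous path from $(0,2)$ along which $\phi_\beta$ does not increase can neither reach this line nor converge to a point of it. For each $l$ there is an $r$ of level $l$ with $0<r-\beta<2^{-l}d_r$. The path would cross each of these intervals $I_r$ from right to left in the coordinate $\zeta_2$.

At the right end of $I_r$ both $A_\pm$ vanish, and $\Gamma(\zeta_2)-\beta\zeta_2$ varies by less than $2^{-l}d_r^2$ on $I_r$. The path must therefore pass the point of $I_r$ with $s=3/4$ while $(\zeta_1-1)^2\le2^{-l}$, and the point with $s=1/4$ while $(\zeta_1+1)^2\le2^{-l}$. Thus $\zeta_1$ has no limit, which proves the claim.

*Coordinate descent in $\mathbb R^m$.* For large $\Lambda$, put
$$f(\zeta)=\phi_0(\zeta_1,\zeta_2)+\frac\Lambda2\Big((\zeta_1-\zeta_3)^2+(\zeta_2-\zeta_4)^2+\sum_{i>4}\zeta_i^2\Big).$$
Let $W$ be the set of $\omega\in[-1,1]^m$ with $\omega_1+\omega_3=0$ and $\beta:=\omega_2+\omega_4\in B$. It contains an affine copy of $B\times[0,1]^{m-2}$, so it has dimension $m-1$.

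For $\omega\in W$, apply exact cyclic minimization to $f(\zeta)-\omega\cdot\zeta$. Start with $(\zeta_1,\zeta_2)=(0,2)$ and the other coordinates at their minimizing values. Each step in $\zeta_i$, $i=1,2$, then minimizes
$$\phi_\beta+\tfrac\Lambda2(\zeta_i-\zeta_i^{\rm old})^2.$$
The coordinate $\zeta_1$ stays in $[-1,1]$, so this function is convex in $\zeta_i$ for large $\Lambda$. Hence $\phi_\beta$ does not increase along the polygon joining the iterates.

By the claim and the decrease of $\phi_\beta$, we have $c(\beta)<\zeta_2\le2$, and so $|\zeta_i|\le3$ for all $i$. The iterates cannot converge, since a limit would give a critical point of $\phi_\beta$.

*The hydrothermal system.* Divide $[0,T]$ into $2m+1$ windows of length $10$. Let $K_i(t)=5$, except in windows $i$ and $m+1+i$, where $K_i$ falls to $-5$ and returns with slopes $\mp2$. Let $\chi\ge0$ be Lipschitz, with integral $1$ and support in the middle window.

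Put $V(z)=f(\zeta)-|\zeta|^2$, where $\zeta_i=z_i-9/2$. Take $\Psi(x)=x$, $P_d=0$, $0\le\dot z_i\le1$, and
$$H_i=(7-K_i)\dot z_i-\tfrac12\dot z_i^2,$$
with the term $-\chi(t)V(z)$ added to $H_1$. Increase $\Lambda$ until $V$ is convex in each variable on $Z$. The one-plant problems are then strongly convex, so their minimizers are unique and (D) holds.

For $|\pi|\le4$, the integral of $[\pi-K_i]$ over either window of plant $i$ is $\pi+9/2$, and $[\pi-K_i]$ vanishes outside those windows. Let $b_i=9+\omega_i$. For $|\zeta_i|\le3$, define a trajectory $q(\zeta)$ starting at $0$ by
$$\dot q_i=[\pi_i-K_i],\qquad\pi_i(t)=\zeta_i+(\omega_i-2\zeta_i)\int_0^t\chi .$$
Then $q(\zeta)\in\Theta$, and $q_i=\zeta_i+9/2$ in the middle window.

If $\partial_if(\zeta)=\omega_i$, then $\dot\pi_i=\chi\,\partial_iV$. So $q_i$ satisfies Pontryagin's conditions with costate $7-\pi_i$, and by convexity it is the one-plant minimizer. Consequently $q(\zeta^k)$ is a run whenever $(\zeta^k)$ is the finite-dimensional sequence above. This run fails to converge, even uniformly, for every $b\in(9,\dots,9)+W$.

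## 7 Conclusions

For time-invariant systems, cyclic coordinate descent converges in $C^1$ to a global minimizer even when the characteristics have affine pieces. For Lipschitz initial rates, the worst-case orders are exactly $k^{-1}$ for the error and $k^{-4}$ for the cost.

For strongly concave systems, including those with kinks on $\dot z_i=f(t,z_i)$, runs satisfying (S) converge for all volume vectors outside a set of dimension at most $m-1$. Runs satisfying (D) converge linearly for almost every volume vector. In this class the limit is an extremal and a fixed point, and we do not claim that it is a global minimizer.

Two situations from [1] remain outside both theorems: lossless plants whose head changes through natural inflow, and active power limits that depend on upstream volumes. Example 1 suggests that the first calls for a norm weaker than $\|\cdot\|^*$.
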